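# Sharp Divergence Rates of GMRES with Approximate Generalized Inverses and Random Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null-space vector of a singular matrix $A$ can be computed by running preconditioned GMRES on an inconsistent system and letting the iterates blow up. Jiao and Chen proposed such a method, based on an $\epsilon$-accurate *approximate generalized inverse* (AGI) $G$, and justified it heuristically. We determine when the blow-up is guaranteed, and at what rate, for unrestarted GMRES with a fixed right preconditioner in exact arithmetic. If $\operatorname{rank}G=\operatorname{rank}A$, the iterates are bounded. If $AG$ is range symmetric, they grow at most linearly. In all other cases, if $\epsilon<1/3$ and the right-hand side is Gaussian, then with high probability the largest of the first $k$ iterates grows at least like $((1-\epsilon)/(2\epsilon))^k$ until breakdown. This holds up to factors that are subexponential in $k$ and depend on the dimension and conditioning. The matrices need not be normal or diagonalizable. Both the rate and the threshold $1/3$ are optimal. When $AG$ is diagonalizable and its nonzero eigenvalues densely fill a positive interval, we show that the divergence rate is the reciprocal of the Chebyshev convergence rate.

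## 1. Introduction

We consider the computation of a null-space vector of a matrix $A\in\mathbb R^{n\times n}$ of rank $r$, where $0<r<n$, from an inconsistent system $Ax\approx b$. With a right preconditioner $G\in\mathbb R^{n\times n}$ and a zero initial guess, GMRES produces

$$x_k=Gy_k,\qquad y_k=\arg\min_{y\in\mathcal K_k(AG,b)}\|b-AGy\|. \tag{1.1}$$

Here $\mathcal K_k(B,b)=\operatorname{span}\{b,Bb,\dots,B^{k-1}b\}$, and all vector and matrix norms are 2-norms. The vectors $Ax_k$ are orthogonal projections of $b$ onto nested subspaces, so

$$\|Ax_1\|\le\|Ax_k\|\le\|b\|. \tag{1.2}$$

Hence, the null-space residual $\|Ax_k\|/\|x_k\|$ can decrease only through the growth of $x_k$.

Jiao and Chen [13, section 6.1] made such growth the basis of a null-space algorithm, which in turn drives their pseudoinverse solver. Their theory shows that an $\epsilon$-accurate AGI makes GMRES *converge* on consistent systems. Their null-space algorithm needs GMRES to *diverge* on inconsistent ones, and for this they give a heuristic argument and numerical evidence. The divergence is not obvious: the residual remains bounded, and the preconditioned matrix may be well conditioned on its range. We therefore ask: *does an accurate AGI force GMRES to diverge to a null-space vector, and how fast?*

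In this work, we show that there are three cases.

1. If $\operatorname{rank}G=r$, the iterates are bounded for every $b$.
2. If $AG$ is range symmetric, they grow at most linearly for every $b$.
3. Otherwise, if $\epsilon<1/3$ and $b$ is Gaussian, they diverge with high probability at a geometric rate of at least $(1-\epsilon)/(2\epsilon)$.

The first two cases are elementary (Corollary 3.2). The third is our main result (Theorem 5.1). It concerns the largest of a few consecutive iterates, and it holds up to subexponential factors. Its rate cannot be improved, and for $\epsilon\ge1/3$ there may be no geometric growth at all (Theorem 5.4). Thus range asymmetry, the usual obstacle to least-squares solutions, is what drives the null-space computation. Throughout, we assume exact arithmetic, a fixed preconditioner, and no restarts, and we consider the steps before breakdown.

Section 2 introduces notation and reviews earlier analyses. Section 3 isolates the component of $x_k$ that can blow up, and section 4 bounds it from below for general index-one matrices. Section 5 derives the sharp rate for AGIs, and section 6 derives the exact rate for dense real spectra. Section 7 gives conclusions and limitations.

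## 2. Preconditioned GMRES and related analyses

### 2.1. Range asymmetry and $\epsilon$-accuracy

Let $B=AG$ and $\mathcal R=\mathcal R(A)$. We assume throughout that

$$\mathcal R(B)=\mathcal R\qquad\text{and}\qquad\mathcal R\cap\mathcal N(B)=\{0\}. \tag{2.1}$$

Let $P$ be the projector onto $\mathcal R$ along $\mathcal N(B)$, and let $\Pi$ be the orthogonal projector onto $\mathcal R$. The restriction $T=B|_{\mathcal R}$ is an invertible operator on the Euclidean space $\mathcal R$, and $B=TP$. Let $\mu$ be the degree of the minimal polynomial of $T$. We define

$$\alpha=\|P-\Pi\|,\qquad \beta=\|G(I-P)\|.$$

Then $\alpha=0$ if and only if $B$ is range symmetric, i.e., $\mathcal R(B)=\mathcal R(B^T)$. Since $\mathcal N(G)\subseteq\mathcal N(B)$, we have $\beta=0$ if and only if $\operatorname{rank}G=r$. Note that $G(I-P)b\in\mathcal N(A)$ for every $b$.

**Definition 2.1** [13, Definition 3.8]. For $\epsilon<1$, $G$ is an *$\epsilon$-accurate AGI* of $A$ if there is a nonsingular $X$, whose first $r$ columns span $\mathcal R$, such that

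$$\|X^{-1}BX-\operatorname{diag}(I_r,0)\|\le\epsilon.$$

We write $K=\kappa(X)=\|X\|\|X^{-1}\|$. For such a $G$,

$$X^{-1}BX=\begin{bmatrix}I-E&F\\0&0\end{bmatrix},\qquad X^{-1}PX=\begin{bmatrix}I&Z\\0&0\end{bmatrix}, \tag{2.2}$$

where $\|E\|,\|F\|\le\epsilon$ and $Z=(I-E)^{-1}F$. In particular, (2.1) holds, and $\|f(T)\|\le K\|f(I-E)\|$ for every rational function $f$ without poles in the spectrum of $T$.

We call $b$ *Gaussian* if $b=\bar b+g$, where $\bar b$ is an arbitrary fixed vector and $g$ has independent standard normal entries. By scaling, this covers any right-hand side with white noise of any positive level. The symbol $C$ denotes an absolute constant, which may change between occurrences.

### 2.2. Review of related results

Brown and Walker [2] showed that range symmetry characterizes the matrices for which GMRES always finds a least-squares solution. Calvetti, Lewis, and Reichel [3] and Hayami and Sugihara [12] further analyzed breakdown and convergence. Eldén and Simoncini [8] studied nearly singular systems with singular preconditioners. More recent work removes the null-space component of the final iterate in the range-symmetric case [7], or uses preconditioning to obtain least-squares solutions for arbitrary singular systems [16].

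For null-space vectors, Choi [5] used the residuals of least-squares problems. Chen and Jiao [4] describe software for the approach of [13].

The results closest to ours concern the Hessenberg matrix in GMRES. Brown and Walker [2] showed that it becomes ill-conditioned for inconsistent range-symmetric systems. Morikuni and Rozložník [15] related its conditioning to the inconsistency and to the principal angles between $\mathcal R(B)$ and $\mathcal R(B^T)$. However, ill-conditioning permits large iterates without forcing them; see Remark 3.3. We are not aware of an earlier geometric lower bound on the iterates.

## 3. Necessary conditions for geometric divergence

### 3.1. Preliminary: two least-squares polynomials

Given $b$, define three vectors in $\mathcal R$,

$$a=Pb,\qquad c=(P-\Pi)b,\qquad v=Bb=Ta.$$

Write $\mathcal K_j=\mathcal K_j(T,v)$, with $\mathcal K_0=\{0\}$. The *grade* of $v$ is $\max_j\dim\mathcal K_j$, and it equals $\mu$ for almost every $b$. Since $B\mathcal K_k(B,b)=\mathcal K_k$, the iterate $x_k$ is uniquely defined for $k$ up to the grade. We consider only such $k$.

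For $j$ less than the grade, we use two real polynomials of degree at most $j$.

- $q_j$ minimizes $\|c-q(T)v\|$. We set $e_j=c-q_j(T)v$ and $\gamma_j=q_j(0)$.
- $\pi_j$ minimizes $\|\pi(T)v\|$ subject to $\pi(0)=1$. We set $u_j=\pi_j(T)v$ and $\rho_j=\|u_j\|>0$.

Thus $u_j$ is the GMRES residual for the *consistent* system $By=Bb$. The normal equations give

$$e_j\perp\mathcal K_{j+1},\qquad u_j\perp T\mathcal K_j,\qquad u_j^Tf(T)v=\rho_j^2f(0)\quad(\deg f\le j). \tag{3.1}$$

The last identity is the familiar kernel-polynomial property [10]. It holds because $(f-f(0)\pi_j)(T)v\in T\mathcal K_j$.

### 3.2. The divergent component

**Lemma 3.1.** *Let $\tau_k=\|T^{-1}\|(\|G\|+k\beta)\|b\|$. Then*

$$\|x_k+\gamma_{k-1}G(I-P)b\|\le\tau_k\qquad\text{and}\qquad|\gamma_{k-1}|\le\alpha\|b\|/\rho_{k-1}.$$

*Proof.* Write $y_k=f(B)b=f(0)(I-P)b+f(T)a$, where $\deg f<k$. The vector $By_k=f(T)v$ is the orthogonal projection of $\Pi b=a-c$ onto $\mathcal K_k$. Hence $\|f(T)a\|\le\|T^{-1}\|\|b\|$. Moreover, $f=t-q_{k-1}$, where $t(T)v$ is the projection of $a$ and $\deg t<k$. For the first bound, it remains to show that $|t(0)|\le k\|T^{-1}\|$.

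Let $p(z)=1-zt(z)$, so that $p(T)a\perp\mathcal K_k$. Then $t(0)=\sum1/\theta$, where the sum is over the at most $k$ zeros of $p$. We use the standard estimate for harmonic Ritz values [11]. Given a zero $\theta$, write $p(z)=(1-z/\theta)\tilde p(z)$ and $w=\tilde p(T)a$. The nonzero vector $Tw$ lies in the complex span of $\mathcal K_k$, so $(Tw)^*(w-Tw/\theta)=0$. Therefore $|1/\theta|\le\|w\|/\|Tw\|\le\|T^{-1}\|$.

For the second bound, (3.1) gives $\rho_j^2\gamma_j=u_j^Tq_j(T)v=u_j^Tc$. ∎

**Corollary 3.2.** *If $\operatorname{rank}G=r$, then $\|x_k\|\le\|T^{-1}\|\|G\|\|b\|$. If $AG$ is range symmetric, then $\|x_k\|\le\tau_k$.*

*Proof.* Apply Lemma 3.1 with $\beta=0$ or $\alpha=0$, respectively. ∎

The first part supports the decision in [13] to disable rank truncation when computing null-space vectors. The condition $\alpha>0$ from the second part is mild. If $G=(A+W)^{-1}$, where $W$ is the error of an incomplete factorization, then $\mathcal N(B)=W\mathcal N(A)$. Hence $\alpha=0$ only if $W\mathcal N(A)=\mathcal N(A^T)$, and scaling $W$ down does not change $\alpha$.

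*Remark 3.3.* The space $\mathcal K_k(B,b)$ contains

$$\pi_{k-1}(B)b=(I-P)b+T^{-1}u_{k-1},$$

whose image under $B$ has norm $\rho_{k-1}$. For an inconsistent system, the Hessenberg matrix therefore becomes ill-conditioned as $\rho_{k-1}$ decreases, even if $\alpha=0$. Its conditioning alone cannot distinguish linear from geometric growth.

## 4. Divergence for range-asymmetric systems

By Lemma 3.1, we need a lower bound on $\gamma_j=u_j^Tc/\rho_j^2$ in absolute value. The difficulty is that $u_j$ is a nonlinear function of $b$ and may be nearly orthogonal to $c$. We first show that the *gradients* of $\gamma_j$ and $\gamma_{j+1}$ cannot both be small. We then use the fact that a rational function of low degree is rarely much smaller than its gradient.

**Definition 4.1.** An *enclosure* $\Omega$ is the closure of a bounded Jordan domain with piecewise smooth boundary, such that $0\notin\Omega$ and the interior of $\Omega$ contains the spectrum of $T$. We set

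$$S(z)=T(zI-T)^{-1},\qquad M=\max_{z\in\partial\Omega}\|S(z)\|,\qquad L=\frac{\operatorname{length}(\partial\Omega)}{2\pi},$$

and $\|f\|_\Omega=\max_\Omega|f|$.

Let $\Omega^c$ denote the complement of $\Omega$ in the Riemann sphere. Since $S(0)=-I$ and $S(\infty)=0$, the maximum principle in $\Omega^c$ gives $M\ge1$.

**Theorem 4.2.** *Assume (2.1) and $\alpha\beta>0$. Let $b$ be Gaussian and $\Omega$ be an enclosure. Suppose that $\|p(T)\|\le1/2$ for some real polynomial $p$ of degree at most $\ell$ with $p(0)=1$. If $\ell<k\le\mu$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\max_{k-\ell\le i\le k}\|x_i\|\ \ge\ \frac{\delta^4\alpha\beta\,e^{-\sqrt{8k\log(4kM)}}}{Ck^5LM^2\kappa(T)\|Pb\|^3}\cdot\frac1\Lambda\ -\ \tau_k,$$

*where $\Lambda=\max_{k-\ell-1\le j\le k-1}\|\pi_j\|_\Omega$.*

In words, if the residual polynomials of the consistent problem are small on $\Omega$, then the iterates of the inconsistent problem are large. The proof requires four lemmas.

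### 4.1. A deterministic bound on the gradients

**Lemma 4.3.** *Let $x\in\mathcal R$ with $x\perp T\mathcal K_j$. For a polynomial $f$, the quantity*

$$f(z)\,x^TS(z)v-x^TS(z)f(T)v$$

*is zero if $\deg f\le j$, and is independent of $z$ if $\deg f\le j+1$.*

*Proof.* It equals $x^TTf_z(T)v$, where $f_z(t)=(f(z)-f(t))/(z-t)$. The terms of $f_z$ of degree less than $j$ contribute nothing. If $\deg f\le j+1$, the only other term is $t^j$, and its coefficient is that of $z^{j+1}$ in $f$. ∎

The next lemma lets us divide by an analytic function that may have zeros. It follows from a standard argument with the Jensen and Harnack inequalities, given in Appendix A.

**Lemma 4.4.** *Let $\Delta$ be analytic in $\Omega^c$ and continuous up to $\partial\Omega$. Suppose that $\Delta(\infty)\neq0$ and $|\Delta|\le e^H|\Delta(\infty)|$ on $\partial\Omega$. If $\deg q\le j$, then*

$$\|q\|_\Omega\le e^{\sqrt{8jH}}\ \frac{\max_{\partial\Omega}|q\Delta|}{|\Delta(\infty)|}.$$

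We now hold $c$ fixed and regard $\gamma_i$ as a function of $a\in\mathcal R$, with $v=Ta$. We vary $a$ in a direction given by a function of $T$, as in the Toda flows [6].

**Lemma 4.5.** *Suppose that $v$ has grade at least $j+2$ and that $s=(1-\rho_{j+1}^2/\rho_j^2)^{1/2}>0$. Let*

$$D=\|a\|\max_{i=j,j+1}\|\nabla\gamma_i\|,\qquad\Lambda_j=\max_{i=j,j+1}\|\pi_i\|_\Omega.$$

*Then*

$$\frac{|c^Tv|}{\|v\|}\le6LM^2s^{-3}e^{\sqrt{8j\log(3M/s^2)}}\,\|a\|\,\Lambda_jD.$$

*Proof.* We derive two equations that involve $q_j(z)$ and solve for it.

*Step 1: differentiation.* For each fixed $f$ of degree at most $i$, the equation $(f(T)v)^T(c-q_i(T)v)=0$ holds identically near $a$. Differentiate it in a direction $\dot a$, and then take $f=\pi_i$. By (3.1),

$$\rho_i^2\,\nabla\gamma_i^T\dot a=e_i^T\pi_i(T)T\dot a-u_i^Tq_i(T)T\dot a.$$

By linearity, this also holds for complex $\dot a$. Take $\dot a=S(z)a$, and write $S=S(z)$ and $w=Sv$. Both $e_i$ and $u_i$ are orthogonal to $T\mathcal K_i$, so Lemma 4.3 gives

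$$\rho_i^2\,\nabla\gamma_i^TSa=\pi_i(z)\,e_i^Tw-q_i(z)\,u_i^Tw,\qquad i=j,\,j+1. \tag{4.1}$$

*Step 2: comparison of the two steps.* Let

$$h=e_j-e_{j+1}=(q_{j+1}-q_j)(T)v,\qquad \tilde u=u_{j+1}-(\rho_{j+1}^2/\rho_j^2)u_j.$$

By (3.1), both vectors lie in the one-dimensional space $\mathcal K_{j+2}\cap\mathcal K_{j+1}^\perp$, and

$$\|\tilde u\|=s\rho_{j+1},\qquad \tilde u^Th=u_{j+1}^Th=\rho_{j+1}^2(\gamma_{j+1}-\gamma_j).$$

Each $\gamma_i$ is homogeneous of degree $-1$ in $a$, so $|\gamma_i|=|\nabla\gamma_i^Ta|\le D$ for $i=j,j+1$. Hence

$$\|h\|\le2\rho_jD/s. \tag{4.2}$$

Lemma 4.3 also gives

$$\pi_j(z)h^Tw=h^TSu_j,\qquad(q_{j+1}-q_j)(z)\,u_{j+1}^Tw=u_{j+1}^TSh.$$

With these identities, (4.1) becomes

$$\begin{aligned}
\pi_j(z)\,e_{j+1}^Tw-q_j(z)\,u_j^Tw&=\rho_j^2\nabla\gamma_j^TSa-h^TSu_j=:\xi_0,\\
\pi_{j+1}(z)\,e_{j+1}^Tw-q_j(z)\,u_{j+1}^Tw&=\rho_{j+1}^2\nabla\gamma_{j+1}^TSa+u_{j+1}^TSh=:\xi_1.
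\end{aligned}$$

By (4.2), $|\xi_0|,|\xi_1|\le3\rho_j^2MD/s$ on $\partial\Omega$.

*Step 3: elimination.* Eliminating $e_{j+1}^Tw$ gives $q_j\Delta=\pi_{j+1}\xi_0-\pi_j\xi_1$, where

$$\Delta(z)=\pi_j(z)\,u_{j+1}^Tw-\pi_{j+1}(z)\,u_j^Tw.$$

Therefore

$$\max_{\partial\Omega}|q_j\Delta|\le6\rho_j^2MD\Lambda_j/s. \tag{4.3}$$

By Lemma 4.3, $\pi_j(z)u_{j+1}^Tw=u_{j+1}^TSu_j$, and $\pi_{j+1}(z)u_j^Tw-u_j^TSu_{j+1}$ is constant. At $z=0$, this constant equals $-u_j^Tv+u_j^Tu_{j+1}=\rho_{j+1}^2-\rho_j^2$. Thus

$$\Delta(z)=s^2\rho_j^2+u_{j+1}^TS(z)u_j-u_j^TS(z)u_{j+1}. \tag{4.4}$$

In particular, $\Delta$ is analytic in $\Omega^c$, $\Delta(\infty)=s^2\rho_j^2$, and $|\Delta|\le3M\rho_j^2$ on $\partial\Omega$. Lemma 4.4 and (4.3) now give

$$\|q_j\|_\Omega\le6Ms^{-3}e^{\sqrt{8j\log(3M/s^2)}}\Lambda_jD.$$

*Step 4: a lower bound on $q_j$.* The vector $q_j(T)v$ is the orthogonal projection of $c$ onto a space containing $v$. By Cauchy's formula,

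$$\frac{|c^Tv|}{\|v\|}\le\|q_j(T)v\|=\Big\|\frac1{2\pi\mathrm i}\oint_{\partial\Omega}q_j(z)S(z)a\,dz\Big\|\le LM\|a\|\|q_j\|_\Omega.$$

The last two bounds prove the lemma. ∎

### 4.2. From gradients to values

We use Kane's strong anticoncentration inequality [14, Lemma 9]. It states that if $f$ is a nonzero real polynomial of degree $d\geq1$, and $g,g'$ are independent standard Gaussian vectors, then for all $t>0$,

$$\Pr\big(|f(g)|\le t\,|\nabla f(g)^Tg'|\big)\le Cd^2t. \tag{4.5}$$

**Lemma 4.6.** *Fix $c$, and let $a$ be Gaussian in $\mathcal R$, with any mean and identity covariance. If $k\le\mu$, then with probability at least $1-\delta$,*

$$\|\nabla\gamma_i\|\le Ck^3\delta^{-1}|\gamma_i|\qquad\text{for all }0\le i<k.$$

*Proof.* Given $g$, we have $|\nabla f(g)^Tg'|\ge\|\nabla f(g)\|/2$ with probability at least $1/2$. Hence (4.5) implies

$$\Pr\big(|f(g)|\le t\|\nabla f(g)\|\big)\le Cd^2t.$$

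Translation preserves degrees, so the same bound holds with $a$ in place of $g$.

By Cramer's rule for the normal equations, $\gamma_i$ is a quotient of two polynomials in $a$ of degree at most $2k$. The denominator is a Gram determinant, which is not identically zero because $i<\mu$. If the numerator vanishes identically, the assertion for that $i$ is trivial. Apply the preceding bound to the remaining polynomials, of which there are at most $2k$, with failure probability $\delta/(2k)$ each. The result follows because $\nabla\gamma_i/\gamma_i$ is the difference of two logarithmic gradients. ∎

We can now prove the theorem.

*Proof of Theorem 4.2.* The vector $c=P(I-\Pi)b$ depends only on $(I-\Pi)b$, which is independent of $\Pi b$. Conditionally on $(I-\Pi)b$, the vector $a=\Pi b+c$ is thus Gaussian in $\mathcal R$ with identity covariance.

A normal variable with standard deviation $\sigma$ and any mean has modulus less than $t\sigma$ with probability at most $t$. Hence each of the inequalities

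$$\|c\|\ge\frac{\delta\alpha}4,\qquad\|G(I-P)b\|\ge\frac{\delta\beta}4,\qquad|c^TTa|\ge\frac\delta4\|T^Tc\|$$

fails with probability at most $\delta/4$. For the first two, we project onto a leading left singular vector. For the third, we condition on $(I-\Pi)b$. We also apply Lemma 4.6 conditionally, with $\delta/4$. With probability at least $1-\delta$, all four events hold and $v$ has grade $\mu$. In that case,

$$\frac{|c^Tv|}{\|v\|}\ge\frac{\delta^2\alpha}{16\,\kappa(T)\|a\|}.$$

Next, $\rho_{k-1}\le\|p(T)u_{k-\ell-1}\|\le\rho_{k-\ell-1}/2$. The $\ell$ ratios $\rho_{j+1}^2/\rho_j^2$ with $k-\ell-1\le j\le k-2$ therefore have product at most $1/4$. For one of these $j$, we have $s^2\ge3/(4\ell)\ge3/(4k)$. For this $j$, Lemmas 4.5 and 4.6 give

$$\max\{|\gamma_j|,|\gamma_{j+1}|\}\ge\frac{\delta^3\alpha\,e^{-\sqrt{8k\log(4kM)}}}{Ck^5LM^2\kappa(T)\|a\|^3\Lambda}.$$

Applying Lemma 3.1 to $x_{j+1}$ and $x_{j+2}$ completes the proof. ∎

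## 5. Application to approximate generalized inverses

### 5.1. Guaranteed rate of divergence

**Theorem 5.1.** *Let $G$ be an $\epsilon$-accurate AGI with $0<\epsilon<1/3$. Suppose that $\operatorname{rank}G>r$, $AG$ is range asymmetric, and $b$ is Gaussian. Let $\ell$ be the least positive integer with $K\epsilon^\ell\le1/2$. If $\ell<k\le\mu$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\max_{k-\ell\le i\le k}\|x_i\|\ \ge\ \frac{\delta^4\alpha\beta\,e^{-5\sqrt{k\log N}}}{CN^8\|b\|^3}\left(\frac{1-\epsilon}{2\epsilon}\right)^{k-\ell-1}-\ \tau_k, \tag{5.1}$$

*where $N=Kk/\epsilon$ and $\tau_k\le\frac32K(\|G\|+k\beta)\|b\|$.*

The dimension does not appear in (5.1), except through $\|b\|$. If $K\epsilon\le1/2$, the maximum involves only two consecutive iterates.

To prove the theorem, we need a bound on $\pi_j$ over the whole enclosure. Its zeros are harmonic Ritz values, and they may lie outside $\Omega$. The next lemma shows that all such zeros together cost at most a factor of $M$. For bounds on products of harmonic Ritz values in terms of singular values, see [9].

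**Lemma 5.2.** *Let $\omega(\Omega)=\max_{z,\theta\in\Omega}|1-z/\theta|$. Then $\|\pi_j\|_\Omega\le M\,\omega(\Omega)^j$.*

*Proof.* Write $\pi_j(z)=\prod_{i=1}^j(1-z/\theta_i)$, where $j-\deg\pi_j$ of the $\theta_i$ equal $\infty$. By Lemma 4.3,

$$f(z):=\rho_j^{-2}u_j^TS(z)u_j=\rho_j^{-2}\pi_j(z)\,u_j^TS(z)v.$$

This function is analytic and bounded by $M$ in $\Omega^c$, and $f(0)=-1$. Since $u_j\perp T\mathcal K_j$, we have $u_j^TS(z)v=O(z^{-j-1})$ at infinity. Hence $f$ vanishes at every $\theta_i\in\Omega^c$, including $\infty$, with at least the corresponding multiplicity.

Let $\varphi$ map $\Omega^c$ conformally onto the unit disk, with $\varphi(0)=0$. Jensen's inequality gives

$$1=|f(0)|\le M\prod_{\theta_i\in\Omega^c}|\varphi(\theta_i)|.$$

Fix $z\in\Omega$. The function $\theta\mapsto(1-z/\theta)\varphi(\theta)$ is analytic in $\Omega^c$, and the maximum principle bounds it by $\omega(\Omega)$. Thus $|1-z/\theta_i|\le\omega(\Omega)/|\varphi(\theta_i)|$ for $\theta_i\in\Omega^c$. For $\theta_i\in\Omega$, we have $|1-z/\theta_i|\le\omega(\Omega)$ by definition. Multiplying these bounds proves the lemma. ∎

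*Proof of Theorem 5.1.* Let $\omega=2\epsilon/(1-\epsilon)<1$. We apply Theorem 4.2 with $p(z)=(1-z)^\ell$ and the disk $\Omega=\{|z-1|\le\epsilon'\}$, where $\epsilon'=(1+1/k)\epsilon$. By (2.2),

$$L\le1,\quad M\le2N,\quad\|T^{-1}\|\le\tfrac32K,\quad\kappa(T)\le2K^2,\quad\|P\|\le2K.$$

Since $\epsilon/(1-\epsilon)\le1/2$,

$$\omega(\Omega)=\frac{2\epsilon'}{1-\epsilon'}\le\frac{1+1/k}{1-1/(2k)}\,\omega\le(1+1/k)^2\omega.$$

Lemma 5.2 then gives $\Lambda\le e^2M\omega^{k-\ell-1}$. Finally, $N\ge3k\ge6$, so $4kM\le N^3$ and $k^5K^5M^3\le8N^8$. Substitution gives (5.1). ∎

By Lemma 3.1, the sine of the angle between $x_i$ and the null-space vector $G(I-P)b$ is at most $\tau_i/\|x_i\|$. We also obtain an iteration count.

**Corollary 5.3.** *Let $G$ and $b$ be as in Theorem 5.1. Let $Q\ge2$ be an upper bound on $n$, $K$, $1/\alpha$, $\|G\|/\beta$, $\|\bar b\|$, and $1/\delta$. Given $0<\eta<1$, set*

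$$m=1+\frac{\log(1/\eta)}{\log\frac{1-\epsilon}{2\epsilon}},\qquad k=\Big\lceil m+C_\epsilon\big(\sqrt{m\log(mQ)}+\log Q\big)\Big\rceil,$$

*where $C_\epsilon$ is sufficiently large and depends only on $\epsilon$. If $k\le\mu$, then with probability at least $1-\delta$, some nonzero $x_i$ with $i\le k$ satisfies $\|Ax_i\|\le\eta\|A\|\|x_i\|$.*

*Proof.* We have $\|A\|\|G\|\ge\|B\|\ge2/3$. By (1.2), it suffices to obtain $\|x_i\|\ge3\|G\|\|b\|/(2\eta)$. Markov's inequality gives $\|b\|\le3Q$ with probability at least $1-\delta/2$. Also, $\omega^{-\ell-1}\le\epsilon^{-\ell-1}\le2K/\epsilon^2$. By Theorem 5.1 with $\delta/2$, it is therefore enough that $k>\ell$ and

$$k\log(1/\omega)\ge\log(1/\eta)+5\sqrt{k\log(kQ/\epsilon)}+C\log(kQ/\epsilon).$$

Both conditions hold when $C_\epsilon$ is large enough. ∎

If instead $k>\mu$, GMRES almost surely breaks down at step $\mu+1\le k$. At that step, the Krylov subspace contains $(I-P)b$ exactly.

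### 5.2. Optimality of the rate and the threshold

For consistent systems, (2.2) gives the relative residual bound $K\epsilon^k$ for every $\epsilon<1$. One might therefore expect divergence at the rate $1/\epsilon$. The next theorem shows that the smaller rate in (5.1) is the true worst case.

**Theorem 5.4.** *For every $0<\epsilon<1$ and $n\ge3$, there are a matrix $A$ and an $\epsilon$-accurate AGI with $K<3$, $\alpha=1$, $\beta=\sqrt2$, and $\mu=n-1$, such that for almost every $b$ and all $k\le n-1$,*

$$\|x_k\|\le\frac{3\|b\|}{1-\epsilon}\left(k+\frac{|b_n|}{|b_1+b_n|}\left(\frac{1-\epsilon}{2\epsilon}\right)^{k-1}\right).$$

*Proof.* Let $T=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$, where $\lambda_1=1+\epsilon$ and the other $\lambda_i$ are distinct points of $[1-\epsilon,1-\epsilon+t]$, with $0<t<\epsilon$. Let $d=(1,0,\dots,0)^T\in\mathbb R^{n-1}$, and set

$$A=\begin{bmatrix}T&Td\\0&0\end{bmatrix},\qquad G=I,\qquad X=\begin{bmatrix}I&-d\\0&1\end{bmatrix}.$$

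Then $X^{-1}AX=\operatorname{diag}(T,0)$ and $P=\begin{bmatrix}I&d\\0&0\end{bmatrix}$, which give the stated parameters. Identifying $\mathcal R$ with $\mathbb R^{n-1}$, we have $c=b_nd$ and $v_1=\lambda_1(b_1+b_n)$. For almost every $b$, all the $v_i$ are nonzero.

The polynomial $q_{k-1}$ is the least-squares solution of the equations $v_iq(\lambda_i)=c_i$. By Cramer's rule and the Cauchy–Binet formula, a full-rank least-squares solution is a convex combination of the solutions of the nonsingular square subsystems [1]. A subsystem without the first equation has the solution zero. A subsystem with it has the solution

$$\frac{b_n}{v_1}\prod_{i\in J}\frac{z-\lambda_i}{\lambda_1-\lambda_i},\qquad J\subseteq\{2,\dots,n-1\},\quad|J|=k-1.$$

Hence, if $t$ is sufficiently small in terms of $\epsilon$ and $n$,

$$|\gamma_{k-1}|\le\frac{|b_n|}{|v_1|}\left(\frac{1-\epsilon+t}{2\epsilon-t}\right)^{k-1}\le\frac{2|b_n|}{|b_1+b_n|}\left(\frac{1-\epsilon}{2\epsilon}\right)^{k-1}.$$

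Lemma 3.1 completes the proof. ∎

For a standard Gaussian $b$, the ratio $|b_n|/|b_1+b_n|$ is at most one with probability at least $1/2$. Taking $k=n-1\to\infty$ shows that the base in (5.1) cannot be increased. For $\epsilon\ge1/3$, the iterates in this example grow at most linearly, although $\alpha\beta>0$.

### 5.3. The role of iterative refinement

Applying $\nu$ steps of iterative refinement from zero replaces $G$ by $G_\nu=G\sum_{i=0}^{\nu-1}(I-B)^i$. This moves any AGI below the threshold without removing its range asymmetry.

**Proposition 5.5.** *Let $G$ be an $\epsilon$-accurate AGI with $0<\epsilon<1$ and $\alpha\beta>0$. Then $G_\nu$ is an $\epsilon^\nu$-accurate AGI with $K_\nu\le K/(1-\epsilon)^2$, $\alpha_\nu=\alpha$, and $\beta_\nu=\nu\beta$. Hence Theorem 5.1 applies to $G_\nu$ whenever $\nu>\log3/\log(1/\epsilon)$.*

*Proof.* We have $AG_\nu=I-(I-B)^\nu$. With $Z$ from (2.2), let $X'=X\begin{bmatrix}I&-Z\\0&I\end{bmatrix}$. Then

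$$X'^{-1}AG_\nu X'=\operatorname{diag}(I-E^\nu,0),$$

and $\kappa(X')\le K(1+\|Z\|)^2\le K/(1-\epsilon)^2$. The projector $P$ is unchanged, and $G_\nu(I-P)=\nu G(I-P)$. ∎

## 6. Application to dense real spectra

The example in Theorem 5.4 has one outlier and one tight cluster. For well-spread eigenvalues, Theorem 4.2 gives the exact rate, without any restriction on the length of the spectral interval.

**Theorem 6.1.** *Assume (2.1) and $\alpha\beta>0$, and let $b$ be Gaussian. Suppose that $T=V\operatorname{diag}(\lambda_i)V^{-1}$, where $V$ is real and $\lambda_i\in J=[1,\chi]$ with $\chi>1$. Suppose also that every point of $J$ is within $(\chi-1)/(4k^2)$ of some $\lambda_i$. Let $Q\ge2$ be an upper bound on $n$, $\kappa(V)$, $\chi$, $1/(\chi-1)$, $\alpha$, $1/\alpha$, $\|G\|$, $1/\beta$, $\|\bar b\|$, and $1/\delta$. Then with probability at least $1-\delta$,*

$$Q^{-C}e^{-C\sqrt{k\log Q}}\,\vartheta^k\ \le\ 1+\max_{i\le k}\|x_i\|\ \le\ Q^C\vartheta^k,\qquad\vartheta=\frac{\sqrt\chi+1}{\sqrt\chi-1}.$$

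*Proof.* The spacing condition requires at least $2k^2$ distinct eigenvalues, so $k\le\mu\le Q$. For a real polynomial $f$ of degree at most $k$, the Markov brothers' inequality $\|f'\|_J\le2k^2\|f\|_J/(\chi-1)$ then gives $\|f\|_J\le2\max_i|f(\lambda_i)|$.

Normalize $\|V\|=1$. Conditionally on $(I-\Pi)b$, each coordinate of $V^{-1}v$ is normal with standard deviation at least one. With probability at least $1-2\delta/3$, all these coordinates have modulus at least $\delta/(3n)$, and $\|b\|\le3Q$. On this event, $\beta$, $\|Pb\|$, $\kappa(T)$, and $\tau_k$ are at most $Q^C$, and

$$Q^{-C}\|f\|_J\le\|f(T)v\|\le Q^C\|f\|_J\qquad(\deg f\le k).$$

The minimum of $\|f\|_J$ over $\deg f\le j$ with $f(0)=1$ is the Chebyshev value $2/(\vartheta^j+\vartheta^{-j})$. Therefore, for $j<k$,

$$\rho_j\ge Q^{-C}\vartheta^{-j}\qquad\text{and}\qquad\|\pi_j\|_J\le Q^C\vartheta^{-j}.$$

The first inequality and Lemma 3.1 give the upper bound.

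For the lower bound, let $\ell$ be the least integer with $\vartheta^\ell\ge4\kappa(V)$. The normalized Chebyshev polynomial $p$ of degree $\ell$ satisfies $\|p(T)\|\le1/2$. Since $\vartheta\le4Q^2$, we have $\vartheta^{\ell+1}\le Q^C$, so the assertion is trivial for $k\le\ell$.

For $k>\ell$, let $\Omega$ be the filled Bernstein ellipse of $J$ with parameter $1+1/Q$. It excludes zero because $1+1/Q<\vartheta$. Its boundary is at distance at least $(\chi-1)/(8Q^2)$ from $J$, so $L,M\le Q^C$. Bernstein's inequality gives

$$\|\pi_j\|_\Omega\le(1+1/Q)^j\|\pi_j\|_J\le e\|\pi_j\|_J.$$

Hence $\Lambda\le Q^C\vartheta^{-k}$, and Theorem 4.2 with $\delta/3$ completes the proof. ∎

In particular, for fixed $\chi$ and $\log Q=o(k)$, the $k$th roots of both bounds tend to $\vartheta$. In this regime, GMRES diverges on the inconsistent system exactly as fast as it converges on the consistent system $By=Bb$.

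## 7. Conclusions

We analyzed the divergence of preconditioned GMRES toward a null-space vector. Geometric divergence requires a preconditioner of rank greater than that of $A$ and a range-asymmetric preconditioned matrix. For an $\epsilon$-accurate AGI with $\epsilon<1/3$ and a Gaussian right-hand side, these two conditions are also sufficient with high probability, and the worst-case rate is $(1-\epsilon)/(2\epsilon)$. The threshold is sharp, and a fixed number of refinement steps brings any AGI below it.

The analysis has limitations. We have not optimized the prefactors, so the bounds identify rates and may be pessimistic for small $k$. We do not know whether the subexponential factor in Theorem 4.2 is necessary; by (4.4), it can be omitted when $T$ is symmetric. Finally, the implementation in [13] uses restarts, a varying number of refinement steps, and floating-point arithmetic, which our theorems do not cover.

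## Appendix A. Proof of Lemma 4.4

We may assume $q\ne0$. Let $\psi$ map the unit disk conformally onto $\Omega^c$, with $\psi(0)=\infty$. It extends to a homeomorphism of the closures. The functions

$$f(\zeta)=\zeta^jq(\psi(\zeta)),\qquad h(\zeta)=\frac{\Delta(\psi(\zeta))}{e^H|\Delta(\infty)|}$$

are analytic in the disk and continuous on its closure. They satisfy $|h|\le1$ and $|h(0)|=e^{-H}$.

Let $m=\max_{\partial\Omega}|q\Delta|/|\Delta(\infty)|$. Almost everywhere on the unit circle,

$$\log|f|\le\log m-H-\log|h|.$$

The function $-\log|h|$ is nonnegative, and by Jensen's inequality its mean over the circle is at most $H$. At a point with $|\zeta|=1/(1+t)$, where $t>0$, the Poisson kernel is at most $1+2/t$. Since $\log|f|$ is subharmonic,

$$\log|f(\zeta)|\le\log m-H+(1+2/t)H=\log m+2H/t.$$

Thus $|q|\le m(1+t)^je^{2H/t}\le m\,e^{jt+2H/t}$ on the image under $\psi$ of the circle $|\zeta|=1/(1+t)$. This curve surrounds $\Omega$, so the same bound holds on $\Omega$ by the maximum principle. Finally, $\inf_{t>0}(jt+2H/t)=\sqrt{8jH}$. ∎
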